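# NO LINK LEFT MISSING: EXACT MINIMUM SPANNING TREES IN Θ(log log N) RANDOMIZED ROUNDS OF O(log N)-BIT BROADCASTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Density-based clustering reads its clusters from a minimum spanning tree (MST). An approximate tree can be repaired by adding the links that it misses, and Borůvka's halving argument bounds the number of repair rounds by a logarithm. We determine how many rounds the exact tree requires when each of the $N$ points knows only its own distances and may announce $O(\log N)$ bits per round. This model is the broadcast congested clique. For weights of $O(\log N)$ bits, we give a protocol with shared randomness that always returns the exact MST and stops after $O(\log\log N)$ rounds with high probability. The best published bounds in this model are $O(\log N)$ rounds for the MST and $O(\log N/\log\log N)$ rounds for connected components. The key observation is that one well-chosen edge can make almost all candidate edges of a point redundant, apart from some that can be left to their other endpoints. We use it to reduce the number of missing links per point from $\Delta$ to $\Delta^{0.95}$ in a constant number of rounds, outside small regions that are repaired separately. A round-elimination argument shows that $\Omega(\log\log N)$ rounds are necessary in general metrics, even if only the cluster hierarchy is required. All bounds count communication, not distance evaluations.

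## 1 INTRODUCTION

Density-based clustering groups points that are joined by chains of short steps through dense regions. An MST under the mutual-reachability distance stores these groups for every distance threshold (Campello et al., 2013). Scalable methods build the tree from a few candidate edges per point, and so they can miss links.

Anonymous (2026) shows how to detect and add such links. At a fixed threshold, one link per cluster and round repairs a cluster with $p$ parts in $\lceil\log_2 p\rceil$ rounds. When the threshold is selected anew from each tree, that work proves only termination, and 113 of its 300 stress tests reach a limit of 20 rounds. Repairing the whole hierarchy would remove the dependence on the threshold.

We ask how many rounds this takes if every round stays as sparse as a neighbor graph. In a round, every point compares its own distances with what is publicly known and announces a constant number of words. This is the *broadcast congested clique* (Drucker et al., 2014). Borůvka's algorithm takes $O(\log N)$ rounds in it. Jurdziński & Nowicki (2017) obtained $O(\log N/\log\log N)$ rounds for connected components, that is, for one threshold. We know of no better published bound for either problem.

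The obstacle is that points cannot lend each other bandwidth. A large cluster may have only one point with links to the outside. That point cannot tell these links from its many internal edges until the cluster is known, and the situation can repeat at many nested scales. Moreover, a message has no room for the logarithmic number of repetitions on which graph sketches rely.

Our approach measures progress by the number of missing links per point. Two edges $xy$ and $xz$ offer a way of connecting $y$ and $z$. Once most of these pairs are connected in some other way, a single edge from $x$ makes most of its other edges redundant. We show how all points can choose such an edge simultaneously. Applied to the edges that lead to a sparse set of random landmarks, this attaches every dense group of points to a few landmarks. The members of the group can then pool their random samples.

Our contributions are:

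- A protocol with shared randomness and $O(\log N)$-bit messages that computes the exact MST, for $O(\log N)$-bit weights, in $O(\log\log N)$ rounds with high probability (Theorem 1). The improvement is exponential for the MST and for connected components.
- A degree reduction that needs only a constant number of words per point (Proposition 1). It continues to work at degrees far below $\log N$, where failures can no longer be excluded by a union bound.
- A proof that the number of rounds is optimal, by an adaptation of the round elimination of Assadi et al. (2022) (Theorem 2).

## 2 PRELIMINARIES

**Exact hierarchy.** Let $V$ be a set of $N$ points with a metric $d$. The core distance $\kappa_\mu(x)$ is the distance from $x$ to its $\mu$-th nearest other point, and the mutual-reachability distance is $w(x,y)=\max\{\kappa_\mu(x),\kappa_\mu(y),d(x,y)\}$. The *hierarchy* of a weighted graph lists, for every threshold, the components formed by the edges up to that weight. A minimum spanning forest determines the hierarchy.

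**Broadcast rounds.** The input is a graph $G$ on $V=\{1,\dots,N\}$ with weights of $O(\log N)$ bits. Every vertex knows its incident edges and their weights. In a round, all vertices simultaneously write $b$ bits each on a public board. They may use private and shared random bits. The output must be determined by the board and the shared bits. Unless stated otherwise, $b=\Theta(\log N)$. For clustering, every point knows its distances to the others, and one round that announces the core distances gives it its weights $w$.

**Missing links.** We break ties between weights by the endpoints. An edge is *reported* once it has been written on the board with its weight. An edge $e$ is *settled* if its endpoints are joined by reported edges that are no heavier than $e$. Otherwise it is *missing*. Both endpoints can decide which is the case, and a settled edge stays settled.

A settled edge that was not reported is the heaviest edge of a cycle. Hence, when no edge is missing, the reported edges contain the minimum spanning forest. This is the condition that the hierarchy check of Anonymous (2026) tests. The edges of any approximate tree with exact weights may count as reported from the start.

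**Cores.** The *$\delta$-core* of a multigraph is the largest vertex set that induces minimum degree greater than $\delta$. It is what remains after repeatedly deleting vertices of degree at most $\delta$. The term is unrelated to core distances.

## 3 REPAIRING THE WHOLE HIERARCHY

**Theorem 1 (number of rounds).** *There is a protocol with shared randomness, $O(\log N)$-bit messages and polynomial local computation that always outputs the minimum spanning forest of a graph with $O(\log N)$-bit weights. For every fixed $c$, it stops after $O(\log\log N)$ rounds with probability at least $1-N^{-c}$.*

The same bound follows for connected components and for every cluster extraction that is determined by the hierarchy and the point indices. This includes HDBSCAN's selection under a fixed tie rule. All proofs are in Section A.

The protocol runs in *phases*. A vertex at which a phase goes wrong *freezes*: it announces this, and its edges are put aside for later. At the start of a phase, let $H$ be the graph of missing edges between unfrozen vertices, and let $\Delta$ be a known bound on its degrees. We assume that $\Delta$ exceeds a sufficiently large absolute constant, and we put

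$$\sigma=\Delta^{1/1000}.$$

Within a phase, neighbors and distances refer to hops in $H$.

Call $W$ a *part* of a vertex set $R$ if $W\subseteq R$ and no vertex of $R\setminus W$ is within distance 3 of $W$. A random set $R$ is *rare* if, given the state at the start of the phase,

$$\Pr[W\text{ is a part of }R]\le e^{-\sigma|W|}\qquad\text{for every }W\subseteq V.$$

A property holds for *almost every* vertex if there are $O(1)$ rare sets such that each vertex without the property is within distance $O(1)$ of one of them. Both constants are absolute. A constant number of such properties therefore hold simultaneously for almost every vertex and all its neighbors.

### 3.1 Sampling and ordering

An *item* is a path of one or two edges that is known to a vertex, its *owner*. Its weight is the largest weight on the path. It is *open* if its ends are not joined by reported edges that are no heavier than the item.

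In a *sampling round* with rate $p$, every item is drawn independently with probability $p$. An owner with a drawn item *fires*: it reports the edges of its lightest drawn item, and nothing else. Ties between items follow a fixed order.

**Lemma 1 (sampling).** *Before a sampling round, fix a vertex set $Z$ and a set $\mathcal I$ of items. Suppose that each end of each item in $\mathcal I$ lies in $Z$ or is joined to $Z$ by reported edges no heavier than the item. Then, for $t\ge0$, with probability at least $1-e^{-t}$, at most $2(|Z|+t)/p$ items of $\mathcal I$ remain open and have an owner that did not fire.*

The bound depends on $|Z|$ and not on the number of endpoints. The next lemma turns sparsity into a public order in which vertices have few edges to later vertices.

**Lemma 2 (ordering).** *Let $\delta\ge1$, and let $\Gamma$ be a loopless multigraph on $V$ with degrees at most $\Delta^2$. Assume one of the following.*

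*(a) $\Gamma$ is a subgraph of $H$, and every vertex knows its edges in $\Gamma$.*

*(b) Every edge of $\Gamma$ is known to one owner that is adjacent in $H$ to both its ends, and no vertex owns more than $\delta$ edges.*

*In $O(1)$ rounds, the vertices can publish a linear order of $V$ and a set of overloaded vertices, empty in case (a), with the following property. Almost every vertex either is within distance 2 of the $\delta$-core of $\Gamma$, or has at most $\sigma$ overloaded neighbors and at most $\sigma^4\delta$ edges of $\Gamma$ to later vertices. Edges with overloaded owners are not counted.*

### 3.2 Handing edges over to their other endpoints

Suppose that every vertex $x$ holds a list of its edges in $H$. If $xy$ is on the list of $x$, we call $y$ its *head*. The head need not know that the edge is listed, and it can be the head of as many as $\Delta$ listed edges.

**Lemma 3 (handover).** *If every list has at most $D$ edges, where $1\le D\le\Delta$, then after $O(1)$ rounds almost every vertex is the head of at most $\sigma^8\sqrt{D\Delta}$ listed edges that are still missing.*

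The proof samples pairs $xy,xz$ from the same list as items between $y$ and $z$. The pairs that stay open form a sparse multigraph, which Lemma 2 orders. The vertex $x$ gives up $xy$ if $y$ is the earlier end of many of its open pairs. This happens only a few times per head. Among the other edges of $x$, few pairs are open, and one reported edge settles nearly all of them.

### 3.3 One phase

**Algorithm 1** One phase with degree bound $\Delta$. In steps 2 and 6, a vertex whose list would be too long uses the empty list.

1. Every vertex becomes a *landmark* with probability $\Delta^{-2/3}$ and announces the outcome.
2. Every vertex lists its edges in $H$ to landmarks. Apply Lemma 3 with $D=6\Delta^{1/3}$.
3. Every landmark with more than $A=\sigma^9\Delta^{2/3}$ missing edges in $H$ freezes, and so do its neighbors.
4. Run a sampling round with rate $\Delta^{-4/3}$, in which every vertex owns one item for each of its edges in $H$. Let $H'$ consist of the edges that are now missing and have no frozen endpoint.
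5. Apply Lemma 2(a) to $H'$ with $\delta=\sigma^7\Delta^{5/6}$.
6. Every vertex lists its edges in $H'$ to later vertices. Apply Lemma 3 with $D=\sigma^{11}\Delta^{5/6}$.
7. Every vertex with more than $\Delta^{0.95}$ missing edges in $H'$ freezes.

**Lemma 4 (landmarks remove dense subgraphs).** *Almost every vertex lies outside the $\sigma^7\Delta^{5/6}$-core of $H'$.*

**Proposition 1 (degree reduction).** *A phase takes $O(1)$ rounds. Afterwards, the missing edges between unfrozen vertices have maximum degree at most $\Delta^{0.95}$. Almost every vertex passes through the phase without freezing.*

### 3.4 Repairing the frozen regions

A *stage* repeats phases until the degree bound has dropped from $\Delta_*$ to at most $(\log\Delta_*)^{4000}$. It then runs Borůvka's algorithm on the edges that were put aside. With high probability, nothing freezes in the first stage. In the second and third stages, the edges put aside form components of size polylogarithmic in $N$, so Borůvka's algorithm needs $O(\log\log N)$ rounds. After three stages, the degrees are $o(\log\log N)$, and the vertices report their remaining edges one at a time.

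## 4 THE NUMBER OF ROUNDS IS OPTIMAL

**Theorem 2 (lower bound).** *Let $b\le(\log N)^{O(1)}$. A protocol with $b$-bit messages that outputs the hierarchy with probability at least $2/3$ on every input needs $\Omega(\log\log N)$ rounds. This holds for $\mu=1$ and general metrics with integer distances at most $2N+1$.*

The proof hides a hard instance in one of many weight ranges. Lighter edges lead to leaves, and heavier edges lead to a few shared vertices. In the first round, a vertex of the hidden instance cannot tell which range matters.

## 5 RELATED WORK

**Building the tree.** If every vertex may send a different message to each other vertex, the MST takes $O(1)$ rounds (Jurdziński & Nowicki, 2018; Nowicki, 2021). These algorithms redistribute edges between vertices, which short broadcasts do not allow. For broadcasts of $O(\log N)$ bits, the closest work is Jurdziński & Nowicki (2017), whose algorithm is deterministic. Robinson & Tan (2026) review the known bounds for connectivity.

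With $O(\log^3N)$-bit messages, a spanning forest takes one round (Ahn et al., 2012), and one round requires this length (Nelson & Yu, 2019). Our protocol sends $O(\log N\log\log N)$ bits per vertex in total. In dynamic streams with near-linear space, the exact MST requires $\Omega(\log N/\log\log N)$ passes (Assadi et al., 2024).

**Techniques.** Lemma 1 is a truncated version of the sampling lemma of Karger et al. (1995). Holm et al. (2019) study the links that per-vertex sampling misses in unweighted graphs. Lemma 2 uses the power sums of Becker et al. (2011) and the idea of peeling a sample in place of the graph (Ghaffari et al., 2019). Vertex sampling has been used for rapid degree reduction in matching algorithms (Czumaj et al., 2018). Describing a set by a small fingerprint goes back to Kleitman & Winston (1982). Confining failures to small components is the shattering method (Beck, 1991; Barenboim et al., 2016).

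The new ingredients are the handover, its combination with landmarks, and an analysis in which each phase costs a constant number of words. The proof of Theorem 2 follows the embedding method of Assadi et al. (2022), with a graph layout close to that of Nelson & Yu (2019).

## 6 LIMITATIONS AND CONCLUSION

Every point is assumed to know its distances, so the protocol does not shorten the geometric search for missing links. Its constants are far too large for practical use. It is randomized, and we make no claim about deterministic protocols. The lower bound concerns the hierarchy in general metrics and does not cover a single threshold.

Within these limits, the question has a tight answer. With $O(\log N)$ bits per point and round, the randomized round complexity of the exact MST, and of the exact cluster hierarchy, is $\Theta(\log\log N)$. It remains open whether one threshold can be handled in $o(\log\log N)$ rounds with messages of this length.

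## A PROOFS

This appendix collects four standard facts and then proves the statements in the order of the main text.

### A.1 Setup

**(F1)** A sum $X$ of independent indicators satisfies $\Pr[X\ge a]\le2^{-a}$ for $a\ge6\,\mathbb EX$, and $\Pr[X\le\mathbb EX/2]\le e^{-\mathbb EX/8}$.

**(F2)** A graph with $n$ vertices and minimum degree $k>1$ has a dominating set of size at most $n(1+\ln(k+1))/(k+1)$ (Alon & Spencer, 2016, Theorem 1.2.2).

**(F3)** Let closed neighborhoods in a graph have at most $k$ vertices, and let $|W|\le s$. At most $(2ek)^s$ sets $S$ of size $s$ have all their vertices reachable from $W$ inside $W\cup S$.

Indeed, a breadth-first search from $W$ inside $W\cup S$ inspects at most $2sk$ entries of closed neighborhoods. The $s$ positions at which it first sees the elements of $S$ determine $S$.

**(F4)** Suppose that each vertex is bad with probability at most $e^{-\sigma}$, depending only on independent choices of its neighbors. Then almost every vertex is not bad.

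To see this, take a maximal set $R$ of bad vertices with pairwise distances greater than 2. Every bad vertex is within distance 2 of $R$. Vertices at distance greater than 2 have disjoint neighborhoods, so $\Pr[W\subseteq R]\le e^{-\sigma|W|}$.

A set that is rare conditionally on the earlier steps of a phase is also rare for the phase. We use this without further mention.

### A.2 Sampling and ordering

*Proof of Lemma 1.* Toss the coins of all items in order of weight. Maintain a growing graph that consists of the previously reported edges up to the current weight and the edges of all successful trials so far. Here an item of $\mathcal I$ is a *trial* if, when it is reached, its owner has no drawn item yet and its ends lie in different components of this graph. A trial is successful if it is drawn.

A successful trial is reported, and it merges two components that both meet $Z$. There are thus at most $|Z|$ successes. Every item counted in the lemma is a trial.

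Let $n$ and $s$ be the numbers of trials and successes. Whether an item is a trial is decided before its coin is tossed, so $2^{-s}(1-p/2)^{-n}$ is the final value of a martingale with mean 1. By Markov's inequality, it is at most $e^t$ with probability at least $1-e^{-t}$. In that case, $pn/2\le t+|Z|$. ∎

*Proof of Lemma 2.* Put $K=10^4$. Mark each end of each edge of $\Gamma$ independently with probability $1/(\sigma\delta)$. In case (a), use one shared coin per ordered pair of vertices. Let $Q$ be the multigraph of edges with a mark.

*Communication.* In case (b), an owner with at most $K$ marks announces them. Any other owner declares itself overloaded. Call an edge *retained* if it has no overloaded owner. Let $Q'$ consist of the retained edges of $Q$, and let $C$ be the $K$-core of $Q'$.

In case (a), $Q'=Q$. Every vertex announces its degree in $Q$ and the first $K$ power sums of its $Q$-neighbors modulo a prime between $N+K$ and $2(N+K)$. By Newton's identities, these values determine the neighbors if there are at most $K$. Everybody can therefore decode a vertex of degree at most $K$, subtract its edges from the values of its neighbors, and repeat.

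In both cases, $C$ and all marks on retained edges outside $C$ become public.

*The order.* Start with $V\setminus C$. A remaining vertex $v$ is *eligible* if at most $K$ of its retained edges to remaining vertices are marked at $v$. Repeatedly remove the eligible vertex of smallest index. One always exists, by the definition of $C$. Order the vertices by removal time, and append $C$. We bound three kinds of failure.

*Overloaded neighbors.* An owner is overloaded with probability at most $(2/\sigma)^K\le\Delta^{-2}$, independently of the others. A vertex thus has more than $\sigma$ overloaded neighbors with probability at most $\Delta^{-\sigma}$, and (F4) applies.

*Crowded vertices.* Let $C_0$ be the $\delta$-core of $\Gamma$, and let $X$ be the $K$-core of $Q$ without the vertices of $C_0$. Then $C\subseteq X\cup C_0$. Call a vertex *crowded* if more than $\sigma$ vertices of $X$ lie within distance 2 of it.

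Fix a set $S$ of $s$ vertices outside $C_0$. By the deletion order that defines $C_0$, at most $\delta s$ edges of $\Gamma$ join $S$ to $S\cup C_0$. If $S$ is a union of components of $Q[X]$, at least $Ks/2$ of these edges are in $Q$. This has probability at most

$$\Big(\frac{4e}{K\sigma}\Big)^{Ks/2}\le\Delta^{-5s}.$$

Let $R$ be a maximal set of crowded vertices with pairwise distances greater than 4. If $\emptyset\ne W\subseteq R$, the components of $Q[X]$ that come within distance 2 of $W$ have a union $S$ of size $s>\sigma|W|$. Apply (F3) to the graph that joins vertices at distance at most 2. It gives at most $(4e\Delta^2)^s$ candidates for $S$, so

$$\Pr[W\subseteq R]\le\sum_{s>\sigma|W|}(4e\Delta^{-3})^s\le e^{-\sigma|W|}.$$

Hence almost every vertex is not crowded.

*Premature vertices.* For $v\notin C$, let $d_v$ count its retained edges to remaining vertices at the moment when it first becomes eligible. Call $v$ *premature* if $d_v\ge\sigma^3\delta$ and $v$ has at most $\sigma$ overloaded neighbors.

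Fix $W$, and condition on all marks at vertices outside $W$. For each $v\in W$, guess $d_v$ and the set of its overloaded neighbors. There are at most $\Delta^2(\Delta+1)^\sigma$ guesses per vertex. If all vertices of $W$ are premature, the correct guesses determine the entire removal process, for three reasons:

- They determine the overloaded owners, since an owner that is not adjacent to $W$ has no edge with an end in $W$.
- They determine $C$, since $C$ avoids $W$ and therefore equals the $K$-core of $Q'-W$.
- A vertex $v\in W$ is eligible exactly when it has at most $d_v$ retained edges to remaining vertices. The eligibility of other vertices uses no mark at $W$.

A guess thus specifies, for each $v\in W$, a set of at least $\sigma^3\delta$ edges of which at most $K$ may be marked at $v$. These sets do not depend on the marks at $W$. By (F1) and independence, all vertices of $W$ are premature with probability at most

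$$\big(\Delta^2(\Delta+1)^\sigma e^{-\sigma^2/8}\big)^{|W|}\le e^{-\sigma|W|}.$$

The premature vertices therefore form a rare set.

Finally, let $v$ avoid all three failures and have distance greater than 2 from $C_0$. It has fewer than $\sigma^3\delta$ retained edges to later vertices outside $C$. It has at most $\sigma$ neighbors in $\Gamma$ that lie in $C$. Each is joined to $v$ by at most $\delta$ parallel edges, because otherwise $v\in C_0$. The total is at most $\sigma^4\delta$. ∎

### A.3 The handover

*Proof of Lemma 3.* We describe a step of $O(1)$ rounds in which every listed edge is settled, given up or kept. Every vertex keeps fewer than $2D/\sigma$ edges, and almost every vertex is the head of $O(\sigma^7\sqrt{D\Delta})$ edges that are given up. We repeat the step on the kept edges with $2D/\sigma$ in place of $D$. After at most 2001 steps, the bound is below 1 and all lists are empty. This proves the lemma.

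*Sampling pairs.* For every two edges $xy,xz$ on its list, $x$ owns the item $y$–$x$–$z$. Run a sampling round with rate $p=\eta/D^2$, where $\eta=\sqrt{D/\Delta}$. Each vertex fires with probability at most $\eta$. By (F1) and (F4), almost every vertex has at most $6\sqrt{D\Delta}$ neighbors that fired.

Let $\Gamma$ be the multigraph that has an edge between the ends of every open item whose owner did not fire. Put $\delta=8\sigma/p$. For a fixed $W$, apply Lemma 1 with $Z=W$, with $t=\sigma|W|$, and with the items that have both ends in $W$. With probability at least $1-e^{-\sigma|W|}$, the set $W$ spans at most $\delta|W|/2$ edges of $\Gamma$. A nonempty part of the $\delta$-core spans more, because it is a union of components of that core. The $\delta$-core is therefore rare.

*Giving up edges.* The degrees of $\Gamma$ are at most $D\Delta\le\Delta^2$, and a vertex owns at most $D^2\le\delta$ edges. Apply Lemma 2(b). A vertex that fired or is overloaded gives up its whole list. Any other vertex $x$ gives up $xy$ if $y$ is the earlier end of at least $D/\sigma^2$ edges of $\Gamma$ owned by $x$. For almost every $y$, the number of edges given up with head $y$ is at most

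$$6\sqrt{D\Delta}+\sigma+\frac{\sigma^4\delta}{D/\sigma^2}=O\big(\sigma^7\sqrt{D\Delta}\big).$$

*Reporting one edge.* Let $B$ be the rest of the list of $x$, and assume $B\ne\emptyset$. Say that two edges of $B$ *conflict* if their item is in $\Gamma$. Counting conflicts by their earlier ends shows that there are fewer than $D^2/\sigma^2$.

Among the $\min\{|B|,\lceil D/\sigma\rceil\}$ lightest edges of $B$, some edge $xy$ conflicts with fewer than $D/\sigma$ heavier edges. If $|B|\le\lceil D/\sigma\rceil$, take the heaviest one; otherwise this follows by averaging. The vertex $x$ reports $xy$. It keeps the lighter edges of $B$ and the heavier edges that conflict with $xy$. These are fewer than $2D/\sigma$.

For any other edge $xz\in B$, the item $y$–$x$–$z$ has weight $w(x,z)$ and is not open. Thus $y$ and $z$ are joined by reported edges no heavier than $xz$. Together with $xy$, they settle $xz$. ∎

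### A.4 One phase

*Proof of Lemma 4.* Fix a set $W$ of $s\ge1$ vertices, and let $Y$ be its closed neighborhood in $H$, so that $|Y|\le2\Delta s$. We claim that, with probability at least $1-e^{-\sigma s}$,

$$|E(H'[Y])|\le\sigma^{12}\Delta^{5/3}s.\tag{1}$$

Let $Z$ be the set of landmarks in $Y$. By (F1), except with probability $2\cdot2^{-12\Delta^{1/3}s}$, we have $|Z|\le12\Delta^{1/3}s$, and at most $12\Delta^{2/3}s$ vertices of $Y$ fire in step 4.

*Few blocks are empty.* For each $x\in Y$, sort its neighbors in $Y$ by the weight of their edge to $x$. Cut this sequence into blocks of length $\ell=\lceil\sigma^2\Delta^{2/3}\rceil$ and a shorter remainder. There are at most $2\Delta^2s$ blocks, and each vertex lies in at most $\Delta$ of them. Call a block *empty* if it contains no landmark.

The union of $j$ blocks covers more than half of at most $2j\Delta$ blocks. If more than $2\Delta s$ blocks are empty, we can therefore greedily choose $s$ empty blocks whose union has at least $s\ell/2$ vertices. By a union bound over the choices of $s$ blocks, this has probability at most $(2e\Delta^2e^{-\sigma^2/2})^s$. Assume that it does not happen.

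*Most edges are anchored.* Consider the state after step 3. An edge of $H[Y]$ is *anchored* at its endpoint $x$ if $x$ lies in $Z$ or is joined to $Z$ by reported edges no heavier than it.

Let $x\in Y$ be unfrozen. If a block of $x$ contains a landmark $u$ with $xu$ settled, then all edges of $x$ after this block are anchored at $x$. Every block without such a landmark is empty or contains a landmark $u$ with $xu$ missing. Since $x$ is unfrozen, such a $u$ has at most $A$ missing edges. We count these blocks and, for each $x$, one further block or the remainder. The number of edges that are not anchored at an unfrozen endpoint is then at most

$$\ell\,\big(2\Delta s+A|Z|+|Y|\big)=O\big(\sigma^{11}\Delta^{5/3}s\big).$$

*Few anchored edges survive.* Apply Lemma 1 to step 4, with the edges that are anchored at both ends and $t=2\sigma s$. Except with probability $e^{-2\sigma s}$, at most $2(|Z|+2\sigma s)\Delta^{4/3}=O(\Delta^{5/3}s)$ of them remain missing and have an endpoint that did not fire. At most $12\Delta^{5/3}s$ edges of $H[Y]$ have an endpoint that fired. The failure probabilities sum to at most $e^{-\sigma s}$, which proves (1).

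*The core.* Put $\delta=\sigma^7\Delta^{5/6}$. By (F2), every component $S$ of the $\delta$-core of $H'$ has a dominating set of size at most $2|S|\ln\Delta/\delta$. Let $R$ be the union of these sets. The core lies within distance 1 of $R$.

A dominating set of a connected graph is connected by hops of length at most 3. A part $W$ of $R$ is therefore a union of whole dominating sets. If $|W|=s\ge1$, the corresponding components have at least $\delta s/(2\ln\Delta)$ vertices. They lie in the closed neighborhood of $W$, and their number of edges is at least

$$\frac{\delta^2s}{4\ln\Delta}>\sigma^{12}\Delta^{5/3}s.$$

So $W$ can be a part of $R$ only if (1) fails for $W$. Hence $R$ is rare. ∎

*Proof of Proposition 1.* Every step takes $O(1)$ rounds, and step 7 enforces the degree bound.

By (F1) and (F4), almost every vertex has at most $6\Delta^{1/3}$ landmark neighbors. For almost every landmark, all its edges in $H$ are therefore listed by its neighbors. Lemma 3 leaves at most $\sqrt6\,\sigma^8\Delta^{2/3}\le A$ of them missing. Thus almost every vertex avoids freezing in step 3.

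By Lemmas 4 and 2, almost every vertex has at most $D=\sigma^{11}\Delta^{5/6}$ edges of $H'$ to later vertices, and so do its neighbors. All its edges to earlier vertices are then listed in step 6. By Lemma 3, almost every vertex ends with at most

$$D+\sigma^8\sqrt{D\Delta}\le2\sigma^{13.5}\Delta^{11/12}\le\Delta^{0.95}$$

missing edges in $H'$, and it does not freeze in step 7. ∎

### A.5 The number of rounds

*Proof of Theorem 1.* We may assume that $N$ is large. Put $\Delta_0=N$ and $\Delta_{i+1}=(\log\Delta_i)^{4000}$. We run three stages, with $\Delta_*=\Delta_0,\Delta_1,\Delta_2$. All degree bounds that occur tend to infinity with $N$.

Let $G_*$ be the graph of missing edges at the start of a stage. Its degrees are at most $\Delta_*$. Run phases with $\Delta=\Delta_*,\Delta_*^{0.95},\dots$ as long as $\Delta>(\log\Delta_*)^{4000}$. There are $O(\log\log\Delta_*)$ phases, and each has $\sigma>\log^4\Delta_*$.

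Let $J$ consist of the edges of $G_*$ with an endpoint that froze in this stage. Run Borůvka's algorithm on $J$ until it ends. In each of its rounds, every vertex reports its lightest edge of $J$ that leaves its fragment, and every fragment merges along its lightest outgoing edge. This reports the minimum spanning forest of $J$ and so settles all edges of $J$. The missing edges then satisfy the degree bound of the next stage.

It remains to bound the components of $J$. By Proposition 1, there are $T=O(\log\log\Delta_*)$ rare sets and an absolute constant $\rho$ such that every frozen vertex is within distance $\rho$ in $G_*$ of one of these sets. Call their elements *seeds*, and join two seeds if their distance in $G_*$ is at most $2\rho+3$.

A component of $m$ seeds meets one of the rare sets in at least $m/T$ vertices. This intersection is a part of that set, because the graph of its phase is a subgraph of $G_*$. Choose the component by (F3), then the rare set, then the intersection. A component of size $m$ exists with probability at most

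$$N\,\big(4e\Delta_*^{2\rho+3}\big)^m\cdot T\,2^m\cdot e^{-m\log^4\Delta_*/T}\le N\,e^{-m\log^3\Delta_*}.$$

Sum over $m$. With probability $1-N^{-\omega(1)}$, the first stage has no seeds, and in the other two stages every component has at most $\log N$ seeds. In that case, $J$ is empty in the first stage.

Every edge of $J$ has a frozen endpoint. A component of $J$ that contains an edge therefore lies within distance $\rho+1$ of a single component of seeds. In the second and third stages, it has at most $2\Delta_*^{\rho+1}\log N=(\log N)^{O(1)}$ vertices. Borůvka's algorithm then takes $O(\log\log N)$ rounds.

Finally, every vertex reports its remaining missing edges in at most $\Delta_3=o(\log\log N)$ rounds. No edge is then missing, whatever the random choices were, so the output is always correct. Every step needs only polynomial local computation. ∎

### A.6 The lower bound

*Proof of Theorem 2.* We first consider graphs with $n$ vertices and weights in $[n]=\{1,\dots,n\}$. For a distribution $\nu$ on such graphs, let $\mathrm{err}_k(\nu)$ be the least error probability of a $k$-round protocol for the hierarchy. By averaging, a deterministic protocol attains it. The *view* of a vertex is its list of pairs (neighbor, weight).

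*Construction.* Given $\nu$ and integers $t,m$, define $\nu^+$ as follows. Draw $G_1,\dots,G_m$ independently from $\nu$, and draw $i\in[t]$ uniformly. Create main vertices $(j,v)\in[m]\times[n]$. Give every main vertex $t$ private pools of $n$ vertices each, and create $t$ shared pools of $n$ vertices each.

Let $X_{j,v,i}$ be the view of $v$ in $G_j$. For $c\ne i$, let $X_{j,v,c}$ be an independent sample of the view of $v$ under $\nu$. Each entry $(u,a)$ of $X_{j,v,c}$ creates an edge of weight $(c-1)n+a$ from $(j,v)$ to the $u$-th vertex of its $c$-th *target*. This target is its $c$-th private pool if $c<i$, the set $\{j\}\times[n]$ if $c=i$, and the $c$-th shared pool if $c>i$. For $c=i$, the two entries of an edge of $G_j$ create the same edge. Finally, relabel all vertices by a uniformly random permutation $\pi$.

The result has $n^+\le3mtn^2$ vertices and weights at most $tn\le n^+$. The edges with $c<i$ lead to leaves. Given $i$ and $\pi$, its hierarchy therefore determines the hierarchy of every $G_j$. We show that

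$$\mathrm{err}_{k-1}(\nu)\le\mathrm{err}_k(\nu^+)+\sqrt{kbtn/m}+\sqrt{nb/t}.\tag{2}$$

*Keeping one copy.* Fix an optimal deterministic $k$-round protocol for $\nu^+$, with transcript $\Pi$. Let $\Lambda$ consist of $i$, $\pi$ and all $X_{j,v,c}$ with $c<i$. Let $\Xi_j$ consist of $G_j$ and its views with $c>i$. Given $\Lambda$, the $\Xi_j$ are independent and the inputs of the private pools are fixed.

In round $s$, let $M_j^s$ be the messages of the main vertices of copy $j$, and let $O_j^s$ be all other messages. The chain rule gives

$$\mathbb I(\Xi_j;\Pi\mid\Lambda)=\sum_s\mathbb H(M_j^s\mid\Lambda,\Pi^{<s})+\lambda_j,\qquad\lambda_j=\sum_s\mathbb I(\Xi_j;O_j^s\mid\Lambda,\Pi^{<s},M_j^s).$$

The shared pools send $kbtn$ bits in total. By independence,

$$\sum_j\mathbb I(\Xi_j;\Pi\mid\Lambda)\le\mathbb H(\Pi\mid\Lambda)\le kbtn+\sum_{j,s}\mathbb H(M_j^s\mid\Lambda,\Pi^{<s}).$$

Hence some $j$ has $\lambda_j\le kbtn/m$. Fix it, and drop it from the notation.

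The vertices of an input $G\sim\nu$ now play copy $j$. They draw $\Lambda$ with shared bits and their views with $c>i$ privately. In each round, they send their own messages and then draw $O^s$ with shared bits from its law given $(\Lambda,\Pi^{<s},M^s)$. The Kullback–Leibler divergence of the true law of $(\Lambda,\Xi,\Pi)$ from the simulated law is $\lambda_j$. By Pinsker's inequality, the error grows by at most $\sqrt{kbtn/m}$.

*Removing the first round.* Let $L_v$ list the label of the main vertex $v$ and, for each of its $t$ targets, the labels at positions $u\ne v$. Its first message $M_v$ is a fixed function of $(L_v,X_{v,1},\dots,X_{v,t})$, and this tuple is independent of $i$. Given $(G,\Lambda)$, the messages $M=(M_v)_v$ are independent. Therefore

$$\mathbb I(M;G\mid\Lambda)\le\sum_v\Big(\mathbb H(M_v\mid i,L_v,X_{v,<i})-\mathbb H(M_v\mid i,L_v,X_{v,\le i})\Big)\le\frac{nb}{t},$$

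since the average over $i$ telescopes.

The vertices can now skip the first round. They draw $(\Lambda,M)$ with shared bits, independently of $G$. Each vertex draws its private views conditionally on $\Lambda$, its view in $G$ and $M_v$. This is the correct joint law of the private views given $(G,\Lambda,M)$, because each message constrains only the views of its sender. Wherever a conditional law is undefined, the vertices act arbitrarily. By Pinsker's inequality, the error grows by at most $\sqrt{nb/t}$. This proves (2).

*Iteration.* Fix $r\ge1$. Let $\nu_0$ have two vertices, joined by an edge of weight 1 with probability $1/2$, so that $\mathrm{err}_0(\nu_0)=1/2$. Put $\nu_k=\nu_{k-1}^+$, with $t=400r^2nb$ and $m=400r^3btn$ for the current size $n$. Each application of (2) loses at most $1/(10r)$, so $\mathrm{err}_r(\nu_r)\ge2/5$.

The sizes satisfy $n^+\le(50r^2bn)^5$, so $\nu_r$ has at most $(5000r^4b^2)^{5^r}$ vertices. For polylogarithmic $b$, this is at most $N$ for some $r=\Omega(\log\log N)$. Add isolated vertices to reach $N$.

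Finally, give an edge of weight $a$ the distance $N+a$, and give all other pairs the distance $2N+1$. All distances lie in $[N+1,2N+1]$, so they form a metric. For $\mu=1$, the mutual-reachability distance equals this metric, and its hierarchy determines that of the graph. ∎
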